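# Spurious poles of the overparameterized Steiglitz-McBride method

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse estimation of a rational model starts from orders that are deliberately too large. If both orders are too large, the model has $d\ge1$ spare pole-zero pairs, whose location has no effect on its transfer function. We ask where the Steiglitz-McBride iteration puts them. As the sample size $N$ grows, its fixed points correspond to sets of $d$ zeros of a power series with independent standard normal coefficients. This law does not depend on the plant, the input spectrum or the noise level, and it holds with or without high-order ARX prefiltering. A fixed point attracts exactly when its zeros are real and the series decreases through them. After an initial transient, which provably settles at high signal-to-noise ratio, the iterates follow a random gradient flow. For $d=1$ they converge, and the spare pole lies within $\delta$ of the unit circle with limiting probability of order $\delta^{3/16}$. For $d\ge2$ they fail to reach an attracting fixed point within any fixed stability margin, with a probability that does not vanish with the noise. Finally, OE-SPARSEVA applied at a fixed point returns the support of the densest exact representation of the plant.**

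## I. Introduction

The orders of a system are seldom known before it is identified. A common response is to choose them generously and let a sparse estimator remove what is not needed. For rational models this is difficult, because the prediction error criterion is not convex. Rojas, Tóth and Hjalmarsson [1] avoid the difficulty with OE-SPARSEVA. Their method whitens the data with a high-order ARX model, runs the Steiglitz-McBride iteration [2] to convergence, and applies an adaptive $\ell_1$ estimator to the last linear regression.

The algorithm in [1] requires an identifiable model structure, so one of the two orders must be exactly right. A user who knows neither will usually exceed both. The plant $B_{\rm o}/A_{\rm o}$ is then represented equally well by every $B_{\rm o}L/(A_{\rm o}L)$, where $L$ is a polynomial of degree at most $d$. Noise keeps each least-squares problem nonsingular, so the iteration still runs. Which $L$ does it choose? The answer determines the stability margin of the prefilter and the coefficients seen by the sparse step.

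The existing convergence theory concerns $d=0$. Stoica and Söderström [3] proved local convergence for white noise and global convergence at high signal-to-noise ratio. The prefiltered variants are analyzed for identifiable structures in [4, 5], and the finite-sample theory of SPARSEVA [6] treats linear regression. Lai and Bernstein [7] found the limit of overparameterized recursive least squares for noise-free data, where the regularizer selects the common factor. For the related vector fitting algorithm, spurious poles caused by noise have been observed to impair convergence [8]. We know of no limit law for the spare poles of these iterations.

The closest statistical work is on likelihood ratios for overfitted ARMA models [9, 10, 11]. The Gaussian power series used below already occurs there, through the supremum of its normalization. Here its zeros matter instead. They form a Pfaffian process [12]. The probability of a long interval without zeros was studied in [13], and its exponent was determined in [14, 15]. We take the exponent $3/16$ from that work. Reduction of a perturbed system to a manifold of equilibria is also a classical idea; see, *e.g.*, [16].

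Our first contribution is to find all fixed points with a given stability margin and to decide which of them attract. Our second is to derive the flow followed by the iterates, which gives the limit law for $d=1$ and an obstruction to convergence for $d\ge2$. ARX prefiltering cancels the fluctuations that drive this flow, but we show that a second-order term with the same law replaces them. Our third contribution is to determine the support returned by OE-SPARSEVA.

Sections II and III give the notation and the setup. Section IV describes the algorithms and their limit objects. Section V states the results, Section VI applies them to an example, and Section VII concludes. The proofs are in the appendices.

## II. Notation

The symbol $z$ denotes both the backward shift and a complex variable. Signals vanish for $t\le0$ and filters start at rest, so causal filters commute. For signals, $\langle a,b\rangle_N:=N^{-1}\sum_{t=1}^Na_tb_t$, with norm $\|\cdot\|_N$. For a filter $\varphi=\sum_k\varphi_kz^k$, we write $[z^k]\varphi:=\varphi_k$, $\|\varphi\|_1:=\sum_k|\varphi_k|$ and $\langle\varphi,\varphi'\rangle:=\sum_k\varphi_k\varphi'_k$, with norm $\|\cdot\|$.

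The *poles* of $L=\prod_i(1-\lambda_iz)$ are the $\lambda_i$, with zero allowed. Their largest modulus is $\varrho(L)$, and $L$ is *stable* if $\varrho(L)<1$. We put $k_N:=\lceil\log^2N\rceil$. Positive constants $c,C$ may change from line to line but do not depend on $N$.

## III. Problem setup

The data are generated by
$$y=Gu+He,\qquad u=Ww,\qquad G=B_{\rm o}/A_{\rm o}.\tag{1}$$
Here $e$ and $w$ are independent Gaussian white noises of variances $\sigma^2>0$ and $1$. The polynomials $A_{\rm o}$ and $B_{\rm o}\ne0$ are coprime, $A_{\rm o}$ is stable, $A_{\rm o}(0)=1$ and $B_{\rm o}(0)=0$. The rational filters $H$ and $W$ are finite and nonzero on $|z|\le1$, and $H(0)=1$.

The parameter $\theta$ collects the coefficients of
$$A=1+a_1z+\dots+a_{n_{\rm a}}z^{n_{\rm a}},\qquad B=b_1z+\dots+b_{n_{\rm b}}z^{n_{\rm b}}.$$
We assume that
$$d:=\min\{n_{\rm a}-\deg A_{\rm o},\ n_{\rm b}-\deg B_{\rm o}\}\ge1.$$
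By coprimeness, $D:=AG-B$ vanishes exactly on the affine space
$$\mathcal M:=\{(A_{\rm o}L,B_{\rm o}L):\ L=1+l_1z+\dots+l_dz^d\}.$$
We complete $l$ to affine coordinates $\theta=(l,x)$ in which $\mathcal M=\{x=0\}$. Then $D$ is an injective linear function of $x$. We call $\theta$ stable if $A$ is, and $l$ stable if $L$ is. For $\varrho(A_{\rm o})<r<1$, let $\Theta_r:=\{\theta:\varrho(A)\le r\}$.

## IV. Methods

### A. The Steiglitz-McBride iteration

The data are first passed through a filter $P_N$. We treat two cases, each with its own rate $\rho_N$.

- **(C)** The classical method: $H=1$, $P_N=1$ and $\rho_N:=N^{-1/2}$.
- **(P)** The prefiltered method of [1, 4]: $(P_N,\hat B_N)$ minimizes $\|Py-\hat Bu\|_N$ over polynomials of degree at most $m$ with $P(0)=1$ and $\hat B(0)=0$. Here $m=\lceil N^\kappa\rceil$ with $0<\kappa<1/3$, and $\rho_N:=\sqrt m/N$.

Put $v:=P_Nu$ and $\eta:=P_NHe$. For stable $\theta$, define
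$$V_N(\theta'|\theta):=\Big\|\frac{P_N(A'y-B'u)}{A}\Big\|_N^2=\Big\|\frac{A'\eta+D'v}{A}\Big\|_N^2.\tag{2}$$
Let $T_N(\theta)$ be the minimizer over $\theta'$. The iteration is $\theta_N^{(k+1)}=T_N(\theta_N^{(k)})$, started at a fixed stable $\theta^{(0)}$. The standard start is $(A,B)=(1,0)$. The population map $T$ is defined in the same way from
$$V(\theta'|\theta):=\sigma^2\|A'/A\|^2+\|D'W/(AH)\|^2.\tag{3}$$

Our results on fixed points need no further hypothesis. Those on trajectories need the following deterministic one.

*Assumption 4.1:* The points $T^k(\theta^{(0)})$ are stable and converge to a stable point $(l^{(0)},0)\in\mathcal M$. We write $L_0$ for its common factor.

*Proposition 4.1 (The initial transient):* Assumption 4.1 holds for any $\sigma$ if $\theta^{(0)}$ is close enough to a stable point of $\mathcal M$. It holds for the standard start if $\sigma$ is small enough. In that case $L_0$ tends to the stable polynomial $L_*:=\arg\min_L\|A_{\rm o}L\|$ as $\sigma\to0$.

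*Proof:* See Appendix A. ■

### B. The sparse step

At a fixed point $\hat\theta$ of $T_N$, OE-SPARSEVA solves
$$\min_\theta\ \sum_i\frac{|\theta_i|}{|\hat\theta_i|^\gamma}\quad\text{s.t.}\quad V_N(\theta|\hat\theta)\le(1+\varepsilon_N)V_N(\hat\theta|\hat\theta).\tag{4}$$
The $\theta_i$ are the coefficients of $A$ and $B$, and $\gamma,\varepsilon_N>0$. A coefficient with $\hat\theta_i=0$ is held at zero. The selected coefficients are then re-estimated by least squares.

### C. The limit flow

Let $\xi_1,\xi_2,\dots$ be independent real standard normal variables. For $|z|<1$, put
$$f(z):=\sum_{k\ge1}\xi_kz^{k-1},\qquad F(z):=\sum_{k\ge1}\frac{\xi_k}{k}z^k.$$
For stable $L$ with poles $\lambda_1,\dots,\lambda_d$, define
$$U(l):=-\sum_{i=1}^dF(\lambda_i),\qquad R(l):=\big[\langle z^i/L,z^j/L\rangle\big]_{i,j=1}^d\succ0.$$
Consider the gradient flow
$$\dot l=-R(l)^{-1}\nabla U(l),\qquad l(0)=l^{(0)},\tag{5}$$
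on its maximal interval $[0,t_{\max})$ in the set of stable $l$. For $d=1$ it reads
$$\dot\lambda=(1-\lambda^2)f(\lambda).\tag{6}$$

Call a set $Z$ of $d$ distinct zeros of $f$ *admissible* if it is closed under conjugation, and put $L_Z:=\prod_{\lambda\in Z}(1-\lambda z)$. A *downcrossing* is a real zero at which $f'<0$.

*Lemma 4.1 (Equilibria):* Almost surely:

1. The critical points of $U$ are nondegenerate, and none lies in a given deterministic null set.
2. They are exactly the $L_Z$ with $Z$ admissible. The local minima are those for which $Z$ consists of downcrossings.
3. Every solution of (5) either converges to a critical point or satisfies $\varrho\to1$ as $t\to t_{\max}$.

*Proof:* See Appendix B. ■

## V. Main results

Almost sure statements below refer to one probability space carrying $f$ and a copy of the criterion $V_N$ for each $N$. It is constructed in Appendix D. Such statements imply convergence in distribution for the original data.

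### A. Fixed points

*Theorem 5.1 (Classification of fixed points):* Fix $r\in(\varrho(A_{\rm o}),1)$. In both cases (C) and (P), almost surely for all large $N$, the fixed points of $T_N$ in $\Theta_r$ are in bijection with the admissible sets $Z\subset\{|z|<r\}$. The fixed point $\theta_N^Z$ associated with $Z$ satisfies
$$\theta_N^Z\to(A_{\rm o}L_Z,\ B_{\rm o}L_Z).$$
It is attracting (asymptotically stable under $T_N$) if $Z$ consists of downcrossings. Otherwise it is unstable in the sense of Lyapunov.

*Proof:* See Appendix E. ■

*Remark 5.1:* The law of the sets $Z$ depends only on $d$. Any fixed point in $\Theta_r$ with a nonreal spare pole is unstable for large $N$, however small the noise.

### B. Trajectories

*Theorem 5.2 (Slow dynamics):* Under Assumption 4.1, almost surely, for every $\bar t<t_{\max}$,
$$\sup_{k_N\le k\le\bar t/\rho_N}\big|\theta_N^{(k)}-(l(k\rho_N),0)\big|\to0.\tag{7}$$
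If $l(t)$ converges to a local minimum $L_Z$, then (7) also holds with $\bar t=\infty$. In that case, for all large $N$, every iterate is stable and $\theta_N^{(k)}\to\theta_N^Z$ as $k\to\infty$.

*Proof:* See Appendix F. ■

*Remark 5.2:* Almost surely $l^{(0)}$ is not an equilibrium. Approaching a fixed point therefore takes at least order $\sqrt N$ iterations in case (C), and order $N/\sqrt m$ in case (P). An iteration stopped after $k$ steps, with $k_N\le k=o(1/\rho_N)$, has barely left $L_0$.

*Theorem 5.3 (Law of one spare pole):* Let $d=1$, let Assumption 4.1 hold, and write $L_0=1-z\tanh a_0$. With probability tending to one, the iteration converges. Its limit converges in distribution to $(A_{\rm o}(1-\lambda z),B_{\rm o}(1-\lambda z))$, where
$$\lambda=\tanh(a_0+S).$$
The variable $S$ is symmetric, and $P\{|S|>a\}$ is the probability that a centered stationary Gaussian process with covariance $\operatorname{sech}$ has no zero in $[0,a]$. As $\delta\to0$,
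$$P\{|\lambda|>1-\delta\}\sim c_0\cosh(3a_0/8)\,(\delta/2)^{3/16},\tag{8}$$
where $c_0>0$ is the absolute constant in (23).

*Proof:* See Appendix G. ■

*Remark 5.3:* At $\delta=10^{-3}$ the factor $(\delta/2)^{3/16}$ is still about $0.24$. The time constant $1/(1-|\lambda|)$ has no finite moment of order $3/16$ or higher.

*Theorem 5.4 (Two or more spare poles):* Let $d\ge2$ and $r_0<1$. There is $p_0>0$, depending only on $d$ and $r_0$, with the following properties. Let Assumption 4.1 hold with $\varrho(L_0)\le r_0$, and let $r\in(\varrho(A_{\rm o}),1)$ be arbitrary.

1. The probability that the iterates stay in $\Theta_r$ and converge to an attracting fixed point has upper limit at most $1-p_0$.
2. For $l^{(0)}$ outside a fixed null set, the probability that the iterates leave $\Theta_r$ has lower limit at least $p_0$.

*Proof:* See Appendix G. ■

*Remark 5.4:* For the standard start, Proposition 4.1 shows that one $p_0$ serves for all small $\sigma$. Thus a high signal-to-noise ratio, which ensures convergence when $d=0$ [3], does not remove this obstruction.

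### C. OE-SPARSEVA

Let $\mathcal T_d$ be the union of the supports of all points of $\mathcal M$. It contains a coefficient of $A$ or $B$ at lag $i$ exactly when $A_{\rm o}$ or $B_{\rm o}$, respectively, has a nonzero coefficient at one of the lags $i-d,\dots,i$. It has at least $2d$ more elements than the true support.

*Theorem 5.5 (Selected support):* Fix $r$ as above and let $\varepsilon_N\to0$. Almost surely for all large $N$, at every fixed point in $\Theta_r$, the support of the solution of (4) contains $\mathcal T_d$. If $N\varepsilon_N\to\infty$, it equals $\mathcal T_d$. The same holds after re-estimation.

*Proof:* See Appendix H. ■

For $d=1$ under Assumption 4.1, OE-SPARSEVA run to convergence thus finds the true support with probability tending to zero. This holds for every plant and every $\varepsilon_N\to0$, so the identifiability requirement in [1] cannot be dropped.

*Remark 5.5:* A cancellation test in the spirit of [17] restores identifiability. Consider the linear map $(A',B')\mapsto A'B-B'A$ on polynomials of the model degrees without constant terms. On $\mathcal M$ its kernel has dimension $d$. By Appendix F, $\theta_N^{(k_N)}$ converges and lies within $o(N^{-1/4})$ of $\mathcal M$. The number of singular values below $N^{-1/4}$ at this iterate therefore estimates $d$ consistently, and both orders can be lowered by that number.

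## VI. Example

Consider the plant of [1, Section VI-B],
$$A_{\rm o}=1-0.1972z^2-0.2741z^8,\qquad B_{\rm o}=z^5-8.336z^7,$$
with $H=W=1$, the standard start and small $\sigma$. The statements here follow from the theorems; no simulation is involved. The orders $n_{\rm a}=n_{\rm b}=8$ used in [1] give $d=0$.

The orders $n_{\rm a}=n_{\rm b}=9$ give $d=1$. Since $G$ is odd, the substitution $(A(z),B(z))\mapsto(A(-z),-B(-z))$ commutes with $T$ and fixes the start. Hence $L_0=1$, and the iteration first approaches the correct model with four nonzero parameters. It then drifts away, until its spare pole has the law of $\tanh S$. With the BIC tuning $\varepsilon_N=(n_{\rm a}+n_{\rm b})(\log N)/N$ of [1], the sparse step selects the nine parameters
$$a_1,\ a_2,\ a_3,\ a_8,\ a_9,\ b_5,\ b_6,\ b_7,\ b_8$$
with probability tending to one.

The orders $n_{\rm a}=n_{\rm b}=10$ give $d=2$ and $L_*\approx1+0.177z^2$. The flow starts with spare poles near $\pm0.42\,\mathrm i$, and both must become real before it can settle at an attracting equilibrium.

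## VII. Conclusions

When both orders are overestimated, sampling fluctuations move the spare poles of the Steiglitz-McBride iteration by a distance of order one. The motion is a gradient flow whose equilibria are sets of zeros of a Gaussian power series. The sparse step of OE-SPARSEVA searches only a shrinking neighborhood of the fixed point, so it cannot remove the common factor.

Our trajectory results rest on Assumption 4.1, which we verified only in the cases of Proposition 4.1. They do not describe poles within $o(1)$ of the unit circle, where the stabilization step of [1] may act. For $d\ge2$, the exact probability of reaching that region remains to be found.

## Appendix A: Proof of Proposition 4.1

Use the coordinates $(l,x)$, and define the vectors of filters $\psi:=\nabla_\theta A/A$ and $\chi:=\nabla_xD/A$. The entries of $\psi$ are strictly causal, its $l$-entries are $z^jA_{\rm o}/A$, and $D/A=\chi^\top x$. Put
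$$\Psi:=\langle\psi,\psi^\top\rangle,\qquad M:=\langle\chi W/H,\chi^\top W/H\rangle,\qquad\Gamma:=\sigma^2\Psi+\operatorname{diag}(0,M).$$
Since $M\succ0$ and $\Psi_{ll}\succ0$, we have $\Gamma\succ0$. Write $\Delta$ for the increment in one step. By (3), a step of $T$ solves $\Gamma\Delta\theta=-(0,Mx)$. Block elimination gives
$$\Delta l=-\Psi_{ll}^{-1}\Psi_{lx}\Delta x,\qquad x+\Delta x=Qx,\qquad Q:=I-(M+\sigma^2\Psi')^{-1}M,\tag{9}$$
where $\Psi':=\Psi_{xx}-\Psi_{xl}\Psi_{ll}^{-1}\Psi_{lx}\succeq0$. The matrix $Q$ is self-adjoint for the inner product defined by $M$, and its spectrum lies in $[0,1)$.

Near a stable point of $\mathcal M$, therefore, $x$ contracts by a fixed factor in a fixed norm and $|\Delta l|\le C|x|$. An orbit that starts close enough converges, with total displacement $O(|x|)$. The constants are uniform for small $\sigma$, because $Q\to0$ locally uniformly as $\sigma\to0$.

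From the standard start, the first step minimizes $\sigma^2\|A'\|^2+x'^\top Mx'$. Comparison with the point of $\mathcal M$ given by $L_*$ shows that $x'\to0$ as $\sigma\to0$. Since $l'$ minimizes $\|A'\|$ for the given $x'$, we get $L'\to L_*$. The polynomial $L_*$ is the linear prediction polynomial of the positive spectral density $|A_{\rm o}|^2$, so it is stable. The local argument now applies. ■

## Appendix B: Proof of Lemma 4.1

Since $U=\sum_k\xi_k[z^k]\log L$, the function $U$ is smooth, and
$$\partial_jU=\sum_k\xi_k[z^k]\frac{z^j}{L}=\frac1{2\pi\mathrm i}\oint\frac{f(z)\,z^{d-j}}{\prod_i(z-\lambda_i)}\,dz.\tag{10}$$
The contour is a circle in the unit disc surrounding the $\lambda_i$.

The first expression has the form $\nabla U=E(l)\big((\xi_1,\dots,\xi_d)^\top-\Lambda(l)\big)$. Here $E$ is triangular with unit diagonal, and the smooth map $\Lambda$ depends only on $(\xi_k)_{k>d}$. Condition on these variables. By Sard's theorem, $(\xi_1,\dots,\xi_d)$ is almost surely a regular value of $\Lambda$. It also avoids the image under $\Lambda$ of a given null set. This proves part 1. In particular, critical points have distinct poles.

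The integrals in (10) vanish for all $j=1,\dots,d$ exactly when $\prod_i(z-\lambda_i)$ divides $f$. This identifies the critical points. Near one of them, take as coordinates the real poles and the real and imaginary parts of one pole from each conjugate pair. The Hessian is then block diagonal. A real pole contributes $-f'(\lambda)$. A pair contributes the Hessian of the harmonic function $-2\operatorname{Re}F$, which has trace zero. This proves part 2.

If $\varrho\not\to1$, the solution has a stable limit point and hence exists for all time. Since $U$ strictly decreases away from critical points, every stable limit point is critical. Critical points are isolated, so the solution converges. ■

## Appendix C: Sample covariances

*Lemma C.1:* Put $\xi_{N,k}:=\langle\eta,z^k\eta\rangle_N/(\sigma^2\rho_N)$ and $f_N:=\sum_{k\ge1}\xi_{N,k}z^{k-1}$. Then $f_N\to f$ in distribution, for locally uniform convergence on the unit disc. Moreover, for each $r<1$,
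$$\sum_{i,j\ge0}r^{i+j}|\langle z^i\eta,z^jv\rangle_N|=O_p(N^{-1/2}),\tag{11}$$
$$\sum_{i,j\ge0}r^{i+j}\Big(|\langle z^i\eta,z^j\eta\rangle_N-\sigma^2\delta_{ij}|+\big|\langle z^iv,z^jv\rangle_N-\langle z^i\tfrac WH,z^j\tfrac WH\rangle\big|\Big)=o_p(1).\tag{12}$$

*Proof in case (C):* Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables. The sums
$$n^{-1/2}\sum_{j\le n-k}\zeta_j\zeta_{j+k},\qquad k\ge1,\tag{13}$$
have second moments at most one. As $n\to\infty$ they converge jointly to independent standard normal variables [18, Ch. 7]. The power series with these coefficients therefore converges in distribution to $f$. Taking $n=N$ and $\zeta=e/\sigma$ proves the first claim. Each inner product in (11) has second moment at most $C/N$, which gives (11). The law of large numbers gives (12) term by term, and the Cauchy-Schwarz inequality controls the tails of the sum.

*Proof in case (P):* Call a family of variables $\tilde O(a_N)$ if, with probability tending to one, all of them are bounded by $a_N\log^CN$. Call it *negligible* if it is $\tilde O(N^{-C})$ for every $C$. We omit negligible terms.

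A centered Gaussian quadratic form exceeds $t$ standard deviations with probability at most $Ce^{-ct}$ [19, Ch. 6]. We use this with $t=\log^2N$ and a union bound.

Put $\omega:=e/\sigma$. For a row $\varphi=(\varphi^1,\varphi^2)$ of filters, let $[\varphi]:=\varphi^1\omega+\varphi^2w$. The sample covariances of $(\omega,w)$ at lags up to $3m$ differ from their stationary values by $\tilde O(N^{-1/2})$. Hence
$$\langle[\varphi],[\varphi']\rangle_N=\langle\varphi,\varphi'\rangle+\tilde O(N^{-1/2})\|\varphi\|_1\|\varphi'\|_1\tag{14}$$
simultaneously for all rows with negligible tails beyond lag $3m$. In particular, the rows may be random.

*1) The ARX error.* The ARX regressors span $\{[\varphi]:\varphi\in\mathcal S\}$, where $\mathcal S$ is spanned by the rows of $z^j\Xi$, $1\le j\le m$, and
$$\Xi:=\begin{bmatrix}\sigma H&GW\\0&W\end{bmatrix}.$$
Both $\Xi$ and $\Xi^{-1}$ have exponentially decaying coefficients. This has two consequences:

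- A unit vector $\varphi\in\mathcal S$ has a negligible tail beyond lag $m+k_N$, and $\|\varphi\|_1\le C\sqrt m$.
- For $1\le j\le m-k_N$, the rows $(z^j,0)$ and $(0,z^j)$ are at negligible $\ell_1$ distance from $\mathcal S$.

Put $\alpha:=\sigma(P_NH-1)$ and $\beta:=(P_NG-\hat B_N)W$. These filters are strictly causal. With $\hat e$ denoting the ARX residual,
$$\eta=e+\alpha\omega,\qquad\hat e=\eta+\beta w.$$
Truncating $1/H$ and $G/H$ at lag $m$ shows that $(\alpha,\beta)$ is at negligible $\ell_1$ distance from $\mathcal S$. By (14), the normal equations $\langle\hat e,[\varphi]\rangle_N=0$ become
$$\langle(\alpha,\beta),\varphi\rangle=-\langle e,[\varphi]\rangle_N+\tilde O(N^{-1/2})\|(\alpha,\beta)\|_1\|\varphi\|_1,\qquad\varphi\in\mathcal S.\tag{15}$$
Take the supremum over unit vectors $\varphi$, and use (14) and $m\log^CN/\sqrt N\to0$. This gives $\|(\alpha,\beta)\|=\tilde O(\sqrt{m/N})$, hence $\|(\alpha,\beta)\|_1=\tilde O(m/\sqrt N)$.

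Next take for $\varphi$ the projection of $(z^j,0)$ or $(0,z^j)$ onto $\mathcal S$, with $j\le3m$. This row is deterministic and strictly causal, so $\langle e,[\varphi]\rangle_N$ is centered with variance at most $\sigma^2/N$. Since $m^{3/2}=o(\sqrt N)$, (15) yields $\alpha_j,\beta_j=\tilde O(N^{-1/2})$. By (14),
$$\langle\hat e,z^{j+1}\omega\rangle_N,\ \langle z^i\hat e,z^jw\rangle_N=\tilde O(N^{-1/2}),\qquad0\le i\le k_N,\quad0\le j\le2m.\tag{16}$$
For $1\le j\le m-k_N$, the second property of $\mathcal S$ gives more. Both $\langle\hat e,z^j\omega\rangle_N$ and $\langle\hat e,z^jw\rangle_N$ are negligible, and
$$\beta_j=-\mu_j+\tilde O(m/N),\qquad\mu_j:=\langle e,z^jw\rangle_N.\tag{17}$$

*2) The surviving term.* For $1\le k\le k_N$, write
$$\langle\eta,z^k\eta\rangle_N=\langle\hat e,z^k\eta\rangle_N-\langle\beta w,z^k\hat e\rangle_N+\langle\beta w,z^k\beta w\rangle_N.$$
Expand the first term using $\eta=(\sigma+\alpha)\omega$. Only the $O(k_N)$ coefficients $\alpha_j$ with $|j-m|\le2k_N$ contribute. Each contributes $\tilde O(1/N)$, by (16).

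Expand the second term in the $\beta_j$. For $j>k$,
$$\langle z^jw,z^k\hat e\rangle_N=\langle z^{j-k}w,\hat e\rangle_N+\tilde O(1/N),$$
because the sums differ in $k$ terms and $w_t,\hat e_t=\tilde O(1)$. These errors total $\tilde O(\|\beta\|_1/N)$. Otherwise only the indices $j\le k$ and $|j-m|\le k_N$ contribute. So this term is also $\tilde O(1/N)$.

Applying (14) and (17) to the third term, we obtain
$$\langle\eta,z^k\eta\rangle_N=\sum_{j\le m-k}\mu_j\mu_{j+k}+\tilde O(N^{-1}+m^2N^{-3/2}).\tag{18}$$

*3) Its law.* Given $w$, the vector $\mu\in\mathbb R^m$ is centered Gaussian with covariance $\sigma^2\Sigma/N$, where $\Sigma_{ij}=\langle z^iw,z^jw\rangle_N$. Thus $\mu=\sigma N^{-1/2}\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. We have $\|\Sigma^{1/2}-I\|=\tilde O(m/\sqrt N)$ and $|\zeta|^2=\tilde O(m)$. Replacing $\Sigma$ by $I$ therefore changes (18) by $\tilde O(m^2N^{-3/2})$.

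Since $0<\kappa<1/3$, all these errors are $o_p(\rho_N)$. So $\xi_{N,k}$ equals (13) with $n=m$, up to $o_p(1)$ uniformly in $k\le k_N$. The remaining coefficients are uniformly $O_p(N)$, and their contribution to $f_N$ vanishes on compact sets. Hence $f_N\to f$ in distribution.

Finally, $\eta=(1+\alpha/\sigma)e$ and $v=(1+\alpha/\sigma)(W/H)w$. By (14), setting $\alpha=0$ changes the inner products in (11) with $i,j\le k_N$ by $\tilde O(m/N)$. The other terms of (11) are negligible because of their weights. Setting $\alpha=0$ also changes $\eta$ and $v$ by $o_p(1)$ in $\|\cdot\|_N$. So (11) and (12) follow as in case (C). ■

## Appendix D: A normal form for one step

Choose $\tau_N$ with $\sqrt N\tau_N\to\infty$ and $\tau_N^2=o(\rho_N)$. If $N\varepsilon_N\to\infty$, require also $\tau_N^2=o(\varepsilon_N)$. We drop the subscript on $\rho$ and $\tau$, and note that $\rho=o(\tau)$.

By Lemma C.1, the function $f_N$, the cross-covariance array divided by $\tau$, and the two autocovariance arrays converge jointly in distribution. Here the arrays carry the weighted norms in (11) and (12), which define a separable Fréchet space. These objects determine $V_N$. By Skorokhod's representation theorem we may assume that they converge almost surely. Fix an outcome for which they do and for which Lemma 4.1 holds.

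Expanding (2) gives $T_N(\theta)=\theta-\Gamma_N^{-1}g_N$, where
$$\phi:=\psi\eta+(0,\chi)v,\qquad\Gamma_N:=\langle\phi,\phi^\top\rangle_N,\qquad g_N:=\langle\phi,\eta+(\chi^\top x)v\rangle_N.$$
On a compact set of stable $\theta$, the coefficients of $\psi$, $\chi$ and their derivatives decay at a uniform exponential rate. Hence $\Gamma_N\to\Gamma$ uniformly there, and the two blocks of $g_N$ are
$$g_N^l=\sigma^2\rho\,h_N+O(\tau)\,x,\qquad g_N^x=(M+o(1))\,x+O(\tau).\tag{19}$$
The $O$ and $o$ terms are meant in $C^1$ norm, and
$$(h_N)_j:=\sum_k\xi_{N,k}[z^k](z^jA_{\rm o}/A).$$
By (10), $h_N$ converges in $C^1$ to a function that equals $\nabla U$ on $\mathcal M$. In particular, $T_N\to T$ locally uniformly.

Let $K$ be a compact set of stable $l$. By (19) and the contraction principle, for $l$ near $K$ the equation $g_N^x=0$ has a unique small solution $x=X_N(l)$. It satisfies $X_N=O(\tau)$ in $C^1$. Since $\tau^2=o(\rho)$,
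$$\bar h_N(l):=\frac{g_N^l(l,X_N(l))}{\sigma^2\rho}\to\nabla U(l)\quad\text{in }C^1.$$
Put $s:=x-X_N(l)$. Write $\Gamma_l,M_l,Q_l$ for the values at $(l,0)$, and let $|s|_l^2:=s^\top M_ls$.

*Lemma D.1:* There are $s_0>0$ and $\vartheta<1$ such that, for large $N$, a step from $l\in K$ and $|s|\le s_0$ satisfies
$$\Big|\Gamma_l\begin{bmatrix}\Delta l\\\Delta s\end{bmatrix}+p\Big|\le(C|s|+o(1))|p|,\qquad p:=\begin{bmatrix}\sigma^2\rho\,\bar h_N(l)\\M_ls\end{bmatrix},\tag{20}$$
$$|\Delta l|\le C(|s|+\rho),\qquad|s+\Delta s|_{l+\Delta l}\le\vartheta|s|_l+C\rho.\tag{21}$$

*Proof:* By (19), $\partial_xg_N^l=O(\tau)$ and $\partial_xg_N^x=M_l+O(|x|)+o(1)$. Integrating from $X_N(l)$ to $x$ gives $|g_N-p|\le(C|s|+o(1))|s|$, and $|s|\le C|p|$. Also $\Gamma_N=\Gamma_l+O(|s|)+o(1)$ and $\Delta s=\Delta x+O(\tau|\Delta l|)$. This proves (20) and the bound on $\Delta l$.

Solving (20) as in (9) gives
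$$|s+\Delta s-Q_ls|\le C\rho+(C|s|+o(1))|s|.$$
The matrix $Q_l$ is a strict contraction for $|\cdot|_l$, uniformly on $K$. Passing to $|\cdot|_{l+\Delta l}$ costs a factor $1+O(|\Delta l|)$. Taking $s_0$ small proves (21). ■

## Appendix E: Proof of Theorem 5.1

The map $T_N$ depends on $\theta$ only through $A$, so it converges uniformly on $\Theta_r$. Its fixed points in $\Theta_r$ therefore lie in a fixed compact set. They are the zeros of $g_N$, and (19) forces $x=O(\tau)$ at each of them. Hence they satisfy $\varrho(L)\le r+o(1)$, $s=0$ and $\bar h_N(l)=0$.

By Lemma 4.1, the zeros of $\nabla U$ are nondegenerate and none has $\varrho(L)=r$. The $C^1$ convergence of $\bar h_N$ gives exactly one zero of $\bar h_N$ near each of them, and no others on compact sets. This proves the bijection and the convergence.

Let $l_N\to\bar l$ be such a sequence of zeros. Put
$$\zeta:=(l-l_N,\ s),\qquad J:=\operatorname{diag}\big(\sigma^2\rho\,\nabla^2U(\bar l),\ M_{\bar l}\big),\qquad\mathcal V:=\zeta^\top J\zeta.$$
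The Hessian is invertible. So for each $\delta>0$, (20) gives a radius $b>0$, independent of $N$, such that for large $N$
$$|\Gamma_{\bar l}\Delta\zeta+J\zeta|\le\delta|J\zeta|\qquad\text{when }|\zeta|\le b.$$
By the definition of $\Gamma$, we have $J\preceq\Gamma_{\bar l}+C\rho I$. Thus, for small $\delta$ and $|\zeta|\le b$,
$$\Delta\mathcal V=2\zeta^\top J\Delta\zeta+\Delta\zeta^\top J\Delta\zeta\le-(J\zeta)^\top\Gamma_{\bar l}^{-1}J\zeta+C(\delta+\rho)|J\zeta|^2\le-c|J\zeta|^2.$$

Suppose that the Hessian is positive definite. Then $\mathcal V\ge c_1\rho|\zeta|^2$ for some $c_1>0$. The set
$$\mathcal B_N:=\{\mathcal V\le c_1\rho b^2\}\subset\{|\zeta|\le b\}$$
is invariant, and every orbit in it converges to $\zeta=0$. For some $b'>0$ and large $N$, it contains all points with $|l-\bar l|\le b'$ and $s=O(\rho)$.

Otherwise $\mathcal V$ takes negative values arbitrarily close to $\zeta=0$. Along an orbit from such a point, $|J\zeta|$ is bounded below for as long as $|\zeta|\le b$. If the orbit stayed in that ball, $\mathcal V$ would tend to $-\infty$, which is impossible. So the fixed point is unstable. Part 2 of Lemma 4.1 completes the proof. ■

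## Appendix F: Proof of Theorem 5.2

Write $(l_k,s_k)$ for the coordinates of $\theta_N^{(k)}$. Given a small $\delta>0$, choose $j$ such that $T^j(\theta^{(0)})$ is within $\delta$ of $(l^{(0)},0)$. For large $N$, the first $j$ sample iterates are stable and $\theta_N^{(j)}$ is within $2\delta$ of that point. Induction with (21) gives, for $j\le k\le k_N$,
$$|s_k|\le C(\delta\vartheta^{k-j}+\rho),\qquad|l_k-l^{(0)}|\le C(\delta+k_N\rho).$$
Since $\delta$ is arbitrary, $l_{k_N}\to l^{(0)}$ and $s_{k_N}=O(\rho)$.

From then on, (21) keeps $s_k$ and the increments $O(\rho)$ for as long as $l_k$ stays in a given compact set $K$. The $l$-rows of (20) read
$$\sigma^2R(l)\Delta l+\sigma^2\Psi_{lx}\Delta s=-\sigma^2\rho\nabla U(l)+o(\rho),$$
with $\Psi_{lx}$ evaluated at $(l,0)$. Define $\tilde l:=l+R(l)^{-1}\Psi_{lx}s$. Then $\tilde l-l=O(\rho)$, and uniformly on $K$,
$$\Delta\tilde l=-\rho\,R(\tilde l)^{-1}\nabla U(\tilde l)+o(\rho).\tag{22}$$
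This is Euler's scheme for (5) with step $\rho$ and local error $o(\rho)$. Take for $K$ a compact neighborhood of $l([0,\bar t])$. The discrete Gronwall inequality shows that the iterates stay in $K$ until step $\bar t/\rho$, and it gives (7).

Suppose that $l(t)$ tends to a local minimum $\bar l$. Choose $\bar t$ such that $|l(t)-\bar l|<b'/2$ for $t\ge\bar t$. For large $N$, iterate number $\lfloor\bar t/\rho\rfloor$ lies in $\mathcal B_N$. The later iterates stay there and converge to the fixed point. Since $b$ and $b'$ can be taken arbitrarily small, (7) holds on the infinite interval. ■

## Appendix G: Proofs of Theorems 5.3 and 5.4

*Proof of Theorem 5.3:* We use the following result of FitzGerald, Tribe and Zaboronski [15, Sections 1 and 3.1]. For an explicit constant $c_0>0$,
$$P\{f\text{ has no zero in }[-1+2\epsilon,1-2\epsilon]\}\sim c_0\epsilon^{3/8},\qquad\epsilon\to0.\tag{23}$$
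The process $Y(a):=f(\tanh a)/\cosh a$ has covariance $\operatorname{sech}(a-a')$, so it is stationary. In the variable $a$, the interval in (23) has length $\log((1-\epsilon)/\epsilon)$. Hence
$$P\{Y\text{ has no zero in }[0,a]\}\sim c_0e^{-3a/8},\qquad a\to\infty.\tag{24}$$

Almost surely $Y(a_0)\ne0$, and by (24) $Y$ has zeros on both sides of $a_0$. The solution of (6) moves monotonically to the first zero in the direction of the sign of $Y(a_0)$. Write this zero of $Y$ as $a_0+S$. It is simple by Lemma 4.1, so it is a downcrossing. Theorem 5.2 now gives the convergence statements.

The event $S>a$ says that $Y>0$ on $[a_0,a_0+a]$. The event $S<-a$ says that $Y<0$ on $[a_0-a,a_0]$. By stationarity and sign symmetry, each has half the probability on the left of (24). This gives the law of $S$. Finally, with $a_\delta:=\frac12\log((2-\delta)/\delta)$,
$$P\{|\lambda|>1-\delta\}=P\{S>a_\delta-a_0\}+P\{S<-a_\delta-a_0\},$$
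and (8) follows from (24). ■

*Proof of Theorem 5.4:* Choose $\beta>0$ and an integer $\nu\ge1$ with $\beta+r_0^{2\nu}<1/(8d)$. Put $F_0(z):=-\beta z^2-z^{2\nu}$ and $r_1:=2^{-1/(2\nu)}$. Let $\mathcal E$ be the event that
$$|F-F_0|<\frac1{8d}\ \text{ on }(-1,1)\cup\{|z|\le r_0\},\qquad f'<0\ \text{ on }[-r_1,r_1].$$

We claim that $p_0:=P\{\mathcal E\}>0$. By Abel summation and Kolmogorov's inequality, the supremum of $|\sum_{k>n}\xi_kz^k/k|$ over $(-1,1)$ tends to zero in probability as $n\to\infty$. The same tail tends to zero, with its derivatives, on compact subsets of the disc. The first $n$ coefficients are independent of the tail and have a positive density. Since $F_0''\le-2\beta$ on the real line, the claim follows.

On $\mathcal E$ we have $U(l^{(0)})<1/4$. Also, $f$ has at most one zero in $[-r_1,r_1]$. A critical point with $d\ge2$ real poles therefore has a pole at which $F_0\le-1/2$, and $F_0\le0$ at its other poles. Hence $U>3/8$ at every local minimum.

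For part 1, take an outcome in $\mathcal E$ and a large $N$ for which the iterates stay in $\Theta_r$. Fix $r'\in(r,1)$ and let $K:=\{\varrho(L)\le r'\}$. A point of $\Theta_r$ with $x=O(\tau)$ has $\varrho(L)\le r+o(1)$. By induction with (21), $s_k=O(\rho)$ and $l_k,\tilde l_k\in K$ for all $k\ge k_N$. So (22) holds for all these $k$.

The set $K$ contains finitely many critical points. Choose an interval $[u_1,u_2]\subset(1/4,3/8)$, with $u_1<u_2$, that contains none of their values. By (22), $U(\tilde l_k)$ decreases whenever it lies in this interval, and its increments are $O(\rho)$. It starts below $u_1$, so it never exceeds $u_2$. By Theorem 5.1, the iterates cannot converge to an attracting fixed point in $\Theta_r$. Fatou's lemma gives part 1.

For part 2, the equilibria of (5) are countable and hyperbolic. Those that are not local minima have stable manifolds of positive codimension. By Fubini's theorem, for almost every $l^{(0)}$ the flow almost surely converges to none of them. On $\mathcal E$ it cannot converge to a local minimum either, because $U$ decreases. Lemma 4.1 gives $\varrho\to1$, and (7) shows that the iterates leave $\Theta_r$ for large $N$. ■

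## Appendix H: Proof of Theorem 5.5

There are finitely many fixed points to consider. Let $\hat\theta=\theta_N^Z\to\bar\theta\in\mathcal M$ be one of them, and use the coefficients of $A$ and $B$ as coordinates.

For $i\in\mathcal T_d$, the restriction of $\theta_i$ to $\mathcal M$ is a nonzero affine function of $l$. Its zero set is null, so $\bar\theta_i\ne0$ by Lemma 4.1. For $i\notin\mathcal T_d$, the coefficient $\theta_i$ is a linear function of $x$, so $\hat\theta_i=O(\tau)$.

The constraint in (4) is
$$(\theta-\hat\theta)^\top\Gamma_N(\theta-\hat\theta)\le\varepsilon_NV_N(\hat\theta|\hat\theta).$$
The matrix $\Gamma_N$ has a positive definite limit, and $V_N(\hat\theta|\hat\theta)\to\sigma^2$. Every feasible point is therefore within $O(\sqrt{\varepsilon_N})$ of $\hat\theta$, and its support contains $\mathcal T_d$. The re-estimate is also feasible, since it does not increase $V_N$.

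Now let $N\varepsilon_N\to\infty$, and let $\theta^\circ$ solve (4). Since $\theta^\circ\ne0$, the constraint is active and has a positive multiplier. Put $q:=\Gamma_N(\hat\theta-\theta^\circ)=O(\sqrt{\varepsilon_N})$. The optimality conditions give $\mu>0$ such that
$$q_i=\mu|\hat\theta_i|^{-\gamma}\operatorname{sgn}\theta_i^\circ\qquad\text{whenever }\theta_i^\circ\ne0.$$
In particular, $q_i\theta_i^\circ\ge0$ for all $i$. Hence
$$c\,\varepsilon_N\le q^\top(\hat\theta-\theta^\circ)\le\sum_{i\in\mathcal T_d}|q_i||\hat\theta_i-\theta_i^\circ|+\sum_{i\notin\mathcal T_d}q_i\hat\theta_i\le C\sqrt{\varepsilon_N}\,(\mu+\tau).$$
Since $\tau=o(\sqrt{\varepsilon_N})$, we get $\mu\ge c\sqrt{\varepsilon_N}$. If $\theta_i^\circ\ne0$ for some $i\notin\mathcal T_d$, then $|q_i|\ge c\sqrt{\varepsilon_N}\,\tau^{-\gamma}$. This contradicts $q=O(\sqrt{\varepsilon_N})$ for large $N$. So the support is $\mathcal T_d$, and re-estimation cannot enlarge it. ■
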